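\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{mathtools,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\nn}{\mathbf{n}}

\title[Viscosity-Robust Commutator Preconditioners for Flow Control]{Viscosity-Robust Commutator Preconditioners for Parallel-in-Time Control of Enclosed Oseen Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyze the commutator approximation of the pressure Schur complement for enclosed Oseen control problems, on quasi-uniform meshes with bounded mesh P\'eclet number. By rescaling two mass matrices in this approximation, we obtain a fixed linear preconditioner for the all-at-once system. It needs only fast Fourier transforms and a bounded number of rounds of independent scalar solves. For smooth domains, steady Lipschitz winds, and sufficiently small mesh P\'eclet number, we prove that GMRES converges in a suitable norm at a rate independent of the viscosity, mesh size, timestep, time horizon, and regularization parameter $\beta\le\beta_0$. The rate depends on a bound for the wind, but the wind need not be small. We also determine when the rescaling can be omitted. For every smooth steady wind on a smooth domain, the preconditioned Schur complements in the parallel-in-time method of Heinzelreiter and Pearson, and their inverses, are uniformly bounded in the $H^1$ pressure norm if and only if $\beta\Lambda^2<1$. Here $\Lambda$ is the largest Lyapunov exponent of the wind in modulus. For winds vanishing on the boundary, robustness of the rescaled approximation at each temporal frequency extends to convex polytopes.
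\end{abstract}

\maketitle

\section{Introduction}

The optimal control of an incompressible flow couples a velocity and a pressure, evolving forward in time, with adjoint variables evolving backward. Block preconditioners aim to reduce the resulting linear system to scalar problems, for which established solvers exist. The difficult step is the approximation of the pressure Schur complement. A widely used device is the commutator argument of \cite{SEKW,KLW}, in which one proceeds as if the divergence commuted with the convection--diffusion operator. It was extended to space--time systems in \cite{DSW} and to flow control in \cite{LP}.

Heinzelreiter and Pearson \cite{HP} combined this device with a block circulant approximation in time, obtaining a parallel-in-time solver for Oseen control. They observe small iteration counts, but give no bounds for their Oseen Schur complement approximation. Their solver also nests one Krylov method inside another. The simpler linear preconditioner that they test for the Stokes problem deteriorates, for their largest regularization parameter, as the number of timesteps grows.

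Without convection, the commutator approximation goes back to \cite{CC}, and parameter-independent bounds are known \cite{OPR,MSW,KSZ}. With convection, the published analyses known to us either give bounds that depend on the viscosity or require it to be large, see e.g., \cite{ESW,LW,OV,CG}. The version for control problems is described as a heuristic in \cite{LBF}. Robust diagonalization-based preconditioners have been analyzed for parabolic control without a pressure \cite{HFL}. For flows, the experiments in \cite{DSW} suggest that performance changes little as long as the mesh P\'eclet number is held fixed. A proof of such behaviour faces two obstacles. At a no-slip wall, the commutator is not small. Moreover, the time derivative contributes large imaginary shifts, which can cancel the convection term.

In this work, we address both obstacles for enclosed flows, on quasi-uniform meshes whose size $h$ is at most a constant multiple of the viscosity $\nu$. There are three results.

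\begin{enumerate}
\item We multiply two mass matrices in the commutator approximation by one explicit factor, and build from this a linear parallel-in-time preconditioner for the all-at-once system. It contains no saddle-point solves and no inner Krylov iteration. For smooth domains, steady Lipschitz winds, small enough $h/\nu$, and exact scalar solves, the GMRES rate is independent of $\nu$, $h$, the timestep, the time horizon, and $\beta\le\beta_0$ (Theorem~\ref{thm:main}). No condition links the wind to $\beta$ or to the timestep. The underlying Schur complement bound also holds for time-dependent winds (Theorem~\ref{thm:slit}).

\item For the unmodified approximation of \cite{HP}, on a smooth domain, we find the exact range of uniform invertibility in the $H^1$ pressure norm for each individual smooth steady wind. It is $\beta\Lambda^2<1$, where $\Lambda$ is the largest exponential stretching rate of the wind (Theorem~\ref{thm:threshold}). Thus the size of the wind gradient does not decide the matter. Arbitrarily strong circular shear is admissible for every $\beta$, whereas one hyperbolic stagnation point is not.

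\item On convex polytopes, such as the square used in \cite{HP}, the rescaled Schur complement approximation is robust at every temporal frequency if the wind vanishes on the boundary and $h/\nu$ is small enough (Theorem~\ref{thm:corner}).
\end{enumerate}

We use several ideas from elsewhere. The wall term on smooth domains is controlled by an inequality of Liu, Liu, and Pego \cite{LLP}. The velocity block is treated with the rotated block-diagonal and $\alpha$-circulant techniques of \cite{BL,LN,HFL}. That Lyapunov exponents govern the spectra of transport operators in Sobolev spaces is known from hydrodynamic stability theory, see e.g., \cite{SL}.

Section~\ref{sec:problem} introduces the linear systems and our assumptions. Section~\ref{sec:all} derives the preconditioner for the all-at-once system. Section~\ref{sec:sub} studies the subsystems at individual frequencies, and Section~\ref{sec:conclusion} discusses what remains open.

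\section{Problem formulation}
\label{sec:problem}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded connected domain with outer normal $\nn$. Its boundary is $C^\infty$, except in Section~\ref{sec:corner}. We minimize
\[
\frac12\int_0^T\|v-v_d\|^2\,\mathrm{d}t+\frac\beta2\int_0^T\|u\|^2\,\mathrm{d}t
\quad\text{subject to}\quad
\partial_tv-\nu\Delta v+w\cdot\nabla v+\nabla p=u+f,\quad\nabla\cdot v=0,
\]
with $v$ prescribed at $t=0$ and on $\partial\Omega$. Throughout, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, summed over all components. The Hermitian part of a matrix $D$ is written $\Re D$.

\subsection{Discretization}

We use the discretization of \cite{HP}: conforming finite elements in space, and the backward Euler method with timestep $\tau=T/n_t$. Let $n=n_t-1$, and let $E\in\mathbb{R}^{n\times n}$ have entries $1$ on its diagonal and $-1$ on its subdiagonal. Denote by $M$ the velocity mass matrix, by $B$ the negative divergence, and by $L_j$ the matrix of $-\nu\Delta+w_j\cdot\nabla$, where $w_j$ is the wind at step $j$. Set $\mathbf{L}=\diag(L_1,\dots,L_n)$. With adjoint velocity $\lambda$ and adjoint pressure $\mu$, the optimality system for $(v,\lambda,p,\mu)$ has the matrix
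\begin{equation}
\mathcal{A}=\begin{pmatrix}\Phi&\tau J\otimes B^T\\ \tau J\otimes B&0\end{pmatrix},\quad
\Phi=\begin{pmatrix}\tau I\otimes M&E^*\otimes M+\tau\mathbf{L}^T\\ E\otimes M+\tau\mathbf{L}&-\frac\tau\beta I\otimes M\end{pmatrix},\quad
J=\begin{pmatrix}0&I\\ I&0\end{pmatrix}.
\label{eq:A}
\end{equation}
Let $M_p$, $K_p$, and $\mathbf{L}_p$ be the mass, stiffness, and convection--diffusion matrices on the pressure space, with natural boundary conditions. We approximate the Schur complement of $\mathcal{A}$ by
\begin{equation}
\widehat S=\tau^2(J\otimes M_p)
\begin{pmatrix}\omega\tau I\otimes M_p&E^*\otimes M_p+\tau\mathbf{L}_p^T\\ E\otimes M_p+\tau\mathbf{L}_p&-\omega\frac\tau\beta I\otimes M_p\end{pmatrix}^{-1}(J\otimes K_p).
\label{eq:Shat}
\end{equation}
The factor $\omega\ge1$ is our modification. The choice $\omega=1$ is the usual block commutator approximation.

In \cite{HP}, $E$ is replaced by a circulant matrix with eigenvalues $d_j=1-e^{-2\pi\mathrm{i}(j-1)/n}$. The system then decouples into subsystems $G_j$. These, and their Schur complement approximations, are given by \eqref{eq:A} and \eqref{eq:Shat} with $n=1$, $E=d_j$, and $\omega=1$. We normalize all pressure-space functions to have mean zero, instead of fixing a nodal value.

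\subsection{Assumptions}

The winds are Lipschitz and satisfy
\[
\nabla\cdot w_j=0,\qquad w_j\cdot\nn=0\text{ on }\partial\Omega,\qquad|w_j|\le b,\quad|\nabla w_j|\le b,
\]
with the spectral norm for matrices. The maximal strain rate is
\[
\sigma=\max_j\big\|\tfrac12(\nabla w_j+\nabla w_j^T)\big\|_{L^\infty}\le b.
\]
We set $\kappa=\beta^{-1/2}$ and $\hk=\omega\kappa$, and assume
\[
0<\nu\le1,\qquad h\le c_0\nu,\qquad0<\beta\le\beta_0,\qquad\kappa\le\hk\le\kappa+2b.
\]
The last condition allows both $\omega=1$ and our choice
\begin{equation}
\omega=\max\{1,2\sigma\sqrt\beta\},\qquad\text{that is,}\quad\hk=\max\{\kappa,2\sigma\}.
\label{eq:omega}
\end{equation}

The velocity space $V_h\subset H_0^1(\Omega)^d$ consists of $d$ copies of a scalar space. Before normalization, the pressure space $Q_h\subset H^1(\Omega)$ contains the constants. Their $L^2$ projections are $P_h$ and $\pi_h$. We assume the following.
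\begin{enumerate}
\item[(A1)] $\|v-P_hv\|+h\|\nabla(v-P_hv)\|\le Ch^k\|v\|_{H^k}$ for $v\in H^k\cap H^1_0$ and $k=1,2$. The same holds for $\pi_h$ on $H^k$.
\item[(A2)] $\|\nabla y\|\le Ch^{-1}\|y\|$ on $V_h$ and on $Q_h$.
\item[(A3)] $\|\nabla\chi\|\le C\|P_h\nabla\chi\|$ for $\chi\in Q_h$.
\end{enumerate}
These are standard properties of Taylor--Hood elements on quasi-uniform meshes; (A3) is the stability condition of \cite{BP}. For small $h$ they carry over to exactly fitted curved elements \cite{Le}, whose fitting maps have Jacobian $I+O(h)$.

We write $\lesssim$ for an inequality with a constant depending only on $\Omega$, the constants in (A1)--(A3), $b$, $\beta_0$, and $c_0$.

Let $K$ be the negative Neumann Laplacian, and $K_h$ and $R_h$ its Galerkin version and Ritz projection on $Q_h$. Let $A_h$ be the discrete negative Laplacian on $V_h$. Put $\|g\|_{-1}=\|\nabla K^{-1}g\|$ and $\|g\|_{-1,h}=\|\nabla K_h^{-1}g\|$. These norms are equivalent on $Q_h$, because $\pi_h$ is $H^1$-stable. From $H^2$ regularity, (A1), and duality, we have
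\begin{equation}
\|p-R_hp\|\lesssim h\|\nabla p\|,\qquad\|\nabla(K^{-1}-K_h^{-1})g\|\lesssim h\|g\|\qquad(p\in H^1,\ g\in Q_h).
\label{eq:ritz}
\end{equation}
Likewise, for $v_h\in V_h$, the solution $\tilde v\in H^1_0$ of $-\Delta\tilde v=A_hv_h$ satisfies
\begin{equation}
\|\tilde v\|_{H^2}+h^{-1}\|\nabla(\tilde v-v_h)\|\lesssim\|A_hv_h\|.
\label{eq:lift}
\end{equation}

\subsection{Operator form}

We divide the system by $\tau$, reorder its block rows, and multiply the adjoint variables and adjoint equations by $\kappa$. From now on, $v$ and $p$ denote the stacked variables $(v,\kappa\lambda)$ and $(p,\kappa\mu)$, each consisting of $2n$ fields. We keep the symbols $V_h$ and $Q_h$ for the corresponding product spaces. Define
\[
Z_\kappa=\begin{pmatrix}D&-\kappa I\\ \kappa I&D^*\end{pmatrix},\qquad
\mathbf{w}=(w_1,\dots,w_n,-w_1,\dots,-w_n),\qquad N=\diag(\mathbf{w}_i\cdot\nabla),
\]
and
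\[
a(v,y)=(Z_\kappa v+Nv,y)+\nu(\nabla v,\nabla y).
\]
The form $\ha$ is defined in the same way with $Z_{\hk}$. Here $D\in\mathbb{C}^{n\times n}$ may be \emph{any} matrix with $\Re D\ge0$. This includes $D=E/\tau$ and $D=d_j/\tau$. No constant in $\lesssim$ depends on $D$ or $n$.

Let $F=Z_\kappa+N-\nu\Delta$ on $H^2\cap H^1_0$, let $F_h$ be its Galerkin version on $V_h$, and set $B_h=-\pi_h\nabla\cdot{}$. The system becomes
\[
\mathcal{A}(v_h,p_h)=(F_hv_h+P_h\nabla p_h,\ B_hv_h),
\]
with Schur complement $S_h=B_hF_h^{-1}P_h\nabla$. The approximation \eqref{eq:Shat} becomes
\[
(\nabla\widehat S^{-1}g,\nabla\chi)=\ha(g,\chi)\qquad\text{for }g,\chi\in Q_h.
\]
We study $\T_h=\widehat S^{-1}S_h$. Its continuous counterpart $\T$ is defined on mean-zero $H^1$ functions by
\[
Sp=-\nabla\cdot F^{-1}\nabla p,\qquad(\nabla\T p,\nabla\chi)=\ha(Sp,\chi).
\]
Unless stated otherwise, operator norms on pressures are induced by $\|\nabla p\|$.

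\subsection{Convergence of GMRES}

Since $\T_h$ is not normal, eigenvalue bounds are insufficient. We use the following classical type of criterion, cf.\ \cite{Ne}.

\begin{lemma}\label{lem:gmres}
Suppose that an operator on a Hilbert space satisfies $\|\mathcal{X}\|\le C$ and $\|(\mathcal{X}+s)^{-1}\|\le C$ for all $s\ge0$. Then $k$ steps of GMRES in that space reduce the residual and the error by a factor of at most $C'\varrho^k$, where $C'$ and $\varrho<1$ depend only on $C$.
\end{lemma}

\begin{proof}
We have $C\ge1$. By Neumann series, the resolvent of $\mathcal{X}$ is bounded by $2C$ outside the interior of
\[
\mathcal{K}=\{\zeta:|\zeta|\le2C,\ \operatorname{dist}(\zeta,(-\infty,0])\ge1/(2C)\}.
\]
The complement of $\mathcal{K}$ is connected and contains $0$. Runge's theorem, applied to $1/\zeta$, gives a polynomial $r$ with $r(0)=1$ and $|r|\le1/2$ on $\mathcal{K}$. Cauchy's formula on $\partial\mathcal{K}$ bounds $\|r(\mathcal{X})^j\|$ by a constant times $2^{-j}$. Finally, errors and residuals are equivalent, since $\mathcal{X}$ and $\mathcal{X}^{-1}$ are bounded.
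\end{proof}

\section{Preconditioner for the all-at-once system}
\label{sec:all}

\subsection{Energy estimates}

We test the equations with rotated variables. For $0\le\vartheta\le\pi/2$, let
\[
W_\vartheta=\begin{pmatrix}\cos\vartheta\,I&-\sin\vartheta\,I\\ \sin\vartheta\,I&\cos\vartheta\,I\end{pmatrix},\qquad W=W_{\pi/4}.
\]
Direct multiplication shows that
\begin{equation}
\Re(W_\vartheta^*Z_\kappa)=\cos\vartheta\,\diag(\Re D,\Re D)+\kappa\sin\vartheta\,I.
\label{eq:rot}
\end{equation}

\begin{lemma}\label{lem:energy}
For $v\in H^1$, and for $\phi\in H^2$ with $\phi=0$ or $\partial_{\nn}\phi=0$ on $\partial\Omega$,
\begin{align}
\Re a(v,W_\vartheta v)&\ge\kappa\sin\vartheta\,\|v\|^2+\nu\cos\vartheta\,\|\nabla v\|^2,\label{eq:coer}\\
|\Re(N\phi,W_\vartheta\Delta\phi)|&\le\sigma\|\nabla\phi\|^2.\label{eq:strain}
\end{align}
The bound \eqref{eq:coer} also holds for $\ha$. The operator $F$ is invertible, and $v=F^{-1}f$ satisfies
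\begin{equation}
\kappa\|v\|\le\|f\|,\qquad\nu\|\Delta v\|\le\|f\|+\sigma\|v\|.
\label{eq:maxreg}
\end{equation}
\end{lemma}

\begin{proof}
Write $W_\vartheta^*N=\sum_kH_k(x)\partial_k$. The opposite signs in $\mathbf{w}$ make each $H_k$ Hermitian. Also, $\sum_k\partial_kH_k=0$ in $\Omega$ and $\sum_kH_k\nn_k=0$ on $\partial\Omega$. Hence $W_\vartheta^*N$ is skew-symmetric on $H^1$, and \eqref{eq:rot} gives \eqref{eq:coer}.

On the boundary, either $N\phi$ or $\partial_{\nn}\phi$ vanishes. Integration by parts and skew-symmetry therefore give
\[
-\Re(N\phi,W_\vartheta\Delta\phi)=\sum_{k,l}\big(\tfrac12(\partial_lH_k+\partial_kH_l)\partial_k\phi,\partial_l\phi\big).
\]
The coefficient matrix is a unitary matrix times the block diagonal matrix of the strain tensors. This proves \eqref{eq:strain}.

The Lax--Milgram lemma and $H^2$ regularity show that $F$ is invertible. The first bound in \eqref{eq:maxreg} follows from \eqref{eq:coer} with $\vartheta=\pi/2$. Testing $Fv=f$ with $-\Delta v$ yields
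\[
\nu\|\Delta v\|^2\le\|f\|\|\Delta v\|+\sigma\|\nabla v\|^2\le(\|f\|+\sigma\|v\|)\|\Delta v\|.\qedhere
\]
\end{proof}

If $v=F^{-1}\nabla p$ and $g=Sp$, then $(p,Wg)=a(v,Wv)$. Consequently,
\begin{equation}
\kappa\|v\|^2+\nu\|\nabla v\|^2\le\sqrt2\,\Re(p,Wg)\le\sqrt2\,\|\nabla p\|\|g\|_{-1}.
\label{eq:pg}
\end{equation}
The same holds for the discrete quantities. The next lemma is the reason for introducing $\omega$.

\begin{lemma}\label{lem:accretive}
Let $\hk\ge2\sigma$. Then $\Re\ha(g,WK^{-1}g)\ge\frac\kappa5\|g\|_{-1}^2$ for mean-zero $g\in H^1$. There is $c_*\in(0,1]$, depending only on $\Omega$, {\rm(A1)}, and $b$, such that for $h\le c_*\nu$,
\[
\Re\ha(g,WK_h^{-1}g)\ge\frac\kappa5\|g\|_{-1,h}^2+\frac\nu2\|g\|^2\qquad\text{for }g\in Q_h.
\]
\end{lemma}

\begin{proof}
Set $\phi=K^{-1}g$ and $\phi_h=K_h^{-1}g$. We have
\[
\Re\ha(g,W\phi_h)=\Re(Z_{\hk}\nabla\phi_h,W\nabla\phi_h)+\frac\nu{\sqrt2}\|g\|^2-\Re(N\phi_h,Wg).
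\]
The first term is at least $2^{-1/2}\hk\|\nabla\phi_h\|^2$. By \eqref{eq:strain}, \eqref{eq:ritz}, and Galerkin orthogonality,
\[
|\Re(N\phi_h,Wg)|\le\sigma\|\nabla\phi\|^2+Ch\|g\|^2\le\sigma\|\nabla\phi_h\|^2+C'h\|g\|^2.
\]
Since $2^{-1/2}\hk-\sigma\ge\kappa/5$, the discrete bound follows for small $h/\nu$. The continuous bound is the same calculation with $\phi$ in place of $\phi_h$, and without the error terms.
\end{proof}

\subsection{The commutator at a no-slip wall}

For a single wind and $v\in H^1_0$, the field $w\cdot\nabla v-v\cdot\nabla w-w\,\nabla\cdot v$ is the divergence of the antisymmetric tensor $v\otimes w-w\otimes v\in H^1_0$. It is therefore orthogonal to all gradients. For stacked variables this reads
\begin{equation}
(\nabla\cdot v,N\chi)=(Nv-v\cdot\nabla\mathbf{w},\nabla\chi)\qquad\text{for }\chi\in H^1.
\label{eq:divid}
\end{equation}
We collect the terms of order zero in
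\[
Rv=(Z_{\hk}-Z_\kappa)v-v\cdot\nabla\mathbf{w},\qquad\|Rv\|\le3b\|v\|.
\]

Let $\mathcal{Q}$ be the $L^2$ projection onto gradients. Theorem~1 of \cite{LLP} states that, on a bounded connected $C^3$ domain, for every $\varepsilon>0$ there is $C$ such that
\[
\|\mathcal{Q}(\Delta v-\nabla\nabla\cdot v)\|^2\le(\tfrac12+\varepsilon)\|\Delta v\|^2+C\|\nabla v\|^2\qquad\text{for }v\in H^2\cap H^1_0.
\]
The field on the left is the commutator of the Laplacian and the Leray projection, applied to $v$. We sum over the stacked fields and use $\|\nabla v\|^2\le\|v\|\|\Delta v\|$ to obtain
\begin{equation}
\|\mathcal{Q}(\Delta v-\nabla\nabla\cdot v)\|\le\tfrac34\|\Delta v\|+C\|v\|.
\label{eq:LLP}
\end{equation}

\begin{lemma}\label{lem:cont}
For all $s\ge0$ and mean-zero $p\in H^1$,
\begin{equation}
\|\nabla p\|\lesssim\|\nabla(\T+s)p\|+\|Sp\|_{-1}.
\label{eq:garding}
\end{equation}
If $\hk\ge2\sigma$, then $\T+s$ is invertible and $\|(\T+s)^{-1}\|\lesssim1$.
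\end{lemma}

\begin{proof}
Let $v=F^{-1}\nabla p$, $g=-\nabla\cdot v$, and $q=(\T+s)p$. By \eqref{eq:divid},
\[
\ha(g,\chi)=(Z_\kappa v+Nv-\nu\nabla\nabla\cdot v+Rv,\nabla\chi).
\]
Substituting $Z_\kappa v+Nv=\nabla p+\nu\Delta v$ gives
\begin{equation}
\nabla q=(1+s)\nabla p+\nu\mathcal{Q}(\Delta v-\nabla\nabla\cdot v)+\mathcal{Q}Rv.
\label{eq:exact}
\end{equation}
By \eqref{eq:LLP} and \eqref{eq:maxreg}, the last two terms have total norm at most $\frac34\|\nabla p\|+C\|v\|$. Thus $\T$ is bounded, and $\|\nabla p\|\lesssim\|\nabla q\|+\|v\|$. Now \eqref{eq:pg} and Young's inequality give \eqref{eq:garding}.

If $\hk\ge2\sigma$, Lemma~\ref{lem:accretive} and \eqref{eq:pg} show that
\begin{equation}
\Re(q,Wg)=\Re\ha(g,WK^{-1}g)+s\Re(p,Wg)\ge\frac\kappa5\|g\|_{-1}^2.
\label{eq:qg}
\end{equation}
Hence $\|g\|_{-1}\lesssim\|\nabla q\|$, and so $\|\nabla p\|\lesssim\|\nabla q\|$ uniformly in $s\ge0$. Since $\T+s$ is invertible for large $s$, the method of continuity gives invertibility for all $s\ge0$.
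\end{proof}

The time derivative and the convection of $v$ have disappeared together from \eqref{eq:exact}. This is why their possible cancellation causes no difficulty.

\subsection{The finite element commutator}

We do not need a discrete version of \eqref{eq:LLP}. Instead, we compare the discrete problem with a suitably chosen continuous one.

\begin{lemma}\label{lem:disc}
For $v_h\in V_h$ and $\chi\in Q_h$,
\begin{align}
\nu\|A_hv_h\|+\|v_h\|&\lesssim\|F_hv_h\|,\label{eq:dmax}\\
|\ha(B_hv_h,\chi)-(F_hv_h,\nabla\chi)|&\lesssim(\nu\|A_hv_h\|+\|v_h\|)\|\nabla\chi\|.\label{eq:dcomm}
\end{align}
In particular, $\|\nabla\widehat S^{-1}B_hv_h\|\lesssim\|F_hv_h\|$.
\end{lemma}

\begin{proof}
Take any $f\in L^2$, and set $v=F^{-1}f$ and $e=v_h-P_hv$. By \eqref{eq:maxreg}, $\nu\|v\|_{H^2}\lesssim\|f\|$. In $a(v-P_hv,We)$, the term containing $Z_\kappa$ vanishes by orthogonality. After moving $N$ onto $We$, the other terms are bounded by $C(h^2+\nu h)\|v\|_{H^2}\|\nabla e\|$. Since $h\lesssim\nu$, \eqref{eq:coer} gives
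\begin{equation}
\frac\nu{\sqrt2}\|\nabla e\|^2\le\Re(F_hv_h-f,We)+Ch\|f\|\|\nabla e\|.
\label{eq:err}
\end{equation}
For $y\in V_h$ we have $(A_hv_h,y)=(\nabla(v_h-v),\nabla y)-(\Delta v,y)$. Thus (A1) and (A2) imply
\begin{equation}
\nu\|A_hv_h\|\lesssim\|f\|+\nu h^{-1}\|\nabla e\|.
\label{eq:Ah}
\end{equation}
Choosing $f=F_hv_h$ bounds the first term in \eqref{eq:dmax}. The second is bounded by \eqref{eq:coer}.

Let $\tilde v$ be as in \eqref{eq:lift}. Since the winds are tangential, $N\tilde v\in H^1_0$. Comparing $v_h$ with $\tilde v$ and using (A1) and (A2), we find
\begin{equation}
\|(I-\pi_h)\nabla\cdot v_h\|+\|(I-P_h)Nv_h\|+h\|\nabla B_hv_h\|\lesssim h\|A_hv_h\|.
\label{eq:cons}
\end{equation}
By \eqref{eq:divid},
\begin{equation}
\ha(B_hv_h,\chi)=(Z_\kappa v_h+Nv_h+Rv_h,\nabla\chi)-((I-\pi_h)\nabla\cdot v_h,N\chi)+\nu(\nabla B_hv_h,\nabla\chi).
\label{eq:dexact}
\end{equation}
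Inserting $Z_\kappa v_h+Nv_h=F_hv_h-\nu A_hv_h+(I-P_h)Nv_h$ and applying \eqref{eq:cons} proves \eqref{eq:dcomm}.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $s\ge0$, $p_h\in Q_h$, $g_h=S_hp_h$, and $q_h=(\T_h+s)p_h$. For any mean-zero $p\in H^1$, set $e_p=p_h-R_hp$ and $e_g=g_h-\pi_hSp$. Then
\[
\|\nabla p_h\|^2\lesssim\|\nabla q_h\|^2+\|g_h\|_{-1,h}^2+\|\nabla p\|^2+\nu h^{-2}\max\{\Re(e_p,We_g),0\}.
\]
\end{lemma}

\begin{proof}
Let $v_h=F_h^{-1}P_h\nabla p_h$. Taking $\chi=p_h$ in \eqref{eq:dcomm} gives
\[
\|P_h\nabla p_h\|^2+s\|\nabla p_h\|^2\lesssim(\|\nabla q_h\|+\nu\|A_hv_h\|+\|v_h\|)\|\nabla p_h\|.
\]
With (A3) and the discrete form of \eqref{eq:pg}, this implies
\begin{equation}
\|\nabla p_h\|\lesssim\|\nabla q_h\|+\|g_h\|_{-1,h}+\nu\|A_hv_h\|.
\label{eq:ph}
\end{equation}
Now use \eqref{eq:err} with $f=\nabla p$. Its first term on the right is the real part of
\[
(\nabla(p_h-p),We)=(e_p,We_g)+(\nabla e_p,W(v-P_hv))+(p-R_hp,W\nabla\cdot e).
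\]
The last two terms are bounded by $Ch^2\nu^{-1}\|\nabla e_p\|\|\nabla p\|$ and $Ch\|\nabla p\|\|\nabla e\|$, respectively. Therefore \eqref{eq:Ah} yields
\[
\nu^2\|A_hv_h\|^2\lesssim\|\nabla p\|^2+\|\nabla p\|\|\nabla p_h\|+\nu h^{-2}\max\{\Re(e_p,We_g),0\}.
\]
We substitute this into \eqref{eq:ph} and absorb the mixed term.
\end{proof}

The quality of the approximation can now be expressed through a convection--diffusion problem on the pressure space alone. Define
\[
\Gamma_h=\sup_{0\ne g\in Q_h}\frac{\|g\|_{-1,h}}{\|\nabla\widehat S^{-1}g\|}.
\]

\begin{theorem}\label{thm:structure}
Under the assumptions of Section~\ref{sec:problem}, $\T_h$ is invertible and
\[
\|\T_h\|\lesssim1,\qquad\kappa\Gamma_h\le\|\T_h^{-1}\|\lesssim1+\Gamma_h.
\]
\end{theorem}

\begin{proof}
Invertibility follows from \eqref{eq:coer} and (A3), and the bound on $\T_h$ from Lemma~\ref{lem:disc}. The lower bound on $\|\T_h^{-1}\|$ follows from
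\[
\|S_hp_h\|_{-1,h}\le\|F_h^{-1}P_h\nabla p_h\|\le\kappa^{-1}\|\nabla p_h\|.
\]

For the upper bound, use the notation of Lemma~\ref{lem:compare} with $s=0$. Solve the continuous problem $Fv=\nabla p$, $-\nabla\cdot v=g_h$. A weak solution exists by \eqref{eq:coer} and the continuous inf--sup condition. Since $g_h\in H^1$, Stokes regularity on smooth domains \cite{Ca} gives $v\in H^2$ and $p\in H^1$; we use this fact only qualitatively. Thus $Sp=g_h$ and $e_g=0$. For mean-zero $\chi\in H^1$,
\[
(\nabla\T p,\nabla\chi)=(\nabla q_h,\nabla\pi_h\chi)+(Ng_h,\chi-\pi_h\chi)+\nu(\nabla g_h,\nabla(\chi-\pi_h\chi)).
\]
Also, $\nu\|\nabla g_h\|^2\le\Re\ha(g_h,g_h)\le\|\nabla q_h\|\|\nabla g_h\|$. Together with (A1) and $h\lesssim\nu$, this shows $\|\nabla\T p\|\lesssim\|\nabla q_h\|$. By \eqref{eq:garding} and Lemma~\ref{lem:compare},
\[
\|\nabla p_h\|\lesssim\|\nabla q_h\|+\|g_h\|_{-1,h}\le(1+\Gamma_h)\|\nabla q_h\|.\qedhere
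\]
\end{proof}

\begin{theorem}\label{thm:slit}
In addition, let $\hk\ge2\sigma$ and $h\le c_*\nu$. Then
\[
\|\T_h\|+\sup_{s\ge0}\|(\T_h+s)^{-1}\|\lesssim1.
\]
The winds $w_1,\dots,w_n$ may be different, and no regularity in time is required.
\end{theorem}

\begin{proof}
We keep the notation of Lemma~\ref{lem:compare}. The discrete version of \eqref{eq:qg} gives $\|g_h\|_{-1,h}\lesssim\|\nabla q_h\|$ for every $s\ge0$. In particular, $\Gamma_h\lesssim1$. Theorem~\ref{thm:structure} and a Neumann series settle the range $0\le s\le s_0$, for some $s_0\gtrsim1$.

For $s\ge s_0$, choose $p=(\T+s)^{-1}q_h$ and $g=Sp$. Lemma~\ref{lem:cont} and \eqref{eq:maxreg} give $\|\nabla p\|+\nu\|\nabla g\|\lesssim\|\nabla q_h\|$. Subtracting the continuous equation from the discrete one, we obtain
\[
\ha(e_g,\chi)+s(\nabla e_p,\nabla\chi)=\ha(g-\pi_hg,\chi)\qquad\text{for }\chi\in Q_h.
\]
Take $\chi=WK_h^{-1}e_g$. The right-hand side equals
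\[
-(g-\pi_hg,(I-\pi_h)N\chi)+\nu(R_hg-\pi_hg,We_g).
\]
Comparison of $\chi$ with $WK^{-1}e_g\in H^2$ shows that $\|(I-\pi_h)N\chi\|\lesssim h\|e_g\|$. The right-hand side is therefore bounded by
\[
C(h^2+\nu h)\|\nabla g\|\|e_g\|\lesssim h\|\nabla q_h\|\|e_g\|.
\]
By Lemma~\ref{lem:accretive},
\[
\frac\nu2\|e_g\|^2+s\Re(e_p,We_g)\le Ch\|\nabla q_h\|\|e_g\|.
\]
Hence $\nu h^{-2}\Re(e_p,We_g)\le Cs_0^{-1}\|\nabla q_h\|^2$, and Lemma~\ref{lem:compare} gives $\|\nabla p_h\|\lesssim\|\nabla q_h\|$.
\end{proof}

\subsection{Linear preconditioner}

We now take $D=E/\tau$ and a steady wind. Applying $\widehat S^{-1}$ is already parallel in time, since it requires only multiplications by $E$ and $E^T$. It remains to approximate
\[
F_h=\begin{pmatrix}\mathcal{L}&-\kappa\\ \kappa&\mathcal{L}^*\end{pmatrix},\qquad\mathcal{L}=E/\tau+\nu A_h+P_h\,w\cdot\nabla.
\]
For this we follow \cite{BL,LN,HFL}. Let $\mathcal{L}_\alpha$ be obtained from $\mathcal{L}$ by replacing $E$ with
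\[
E_\alpha=E-\alpha e_1e_n^T,\qquad\alpha=\min\{\tfrac12,\tfrac14\sqrt{\kappa\tau}\},
\]
and set $Y=(\mathcal{L}_\alpha+\kappa)^{-1}$. The matrix $E_\alpha$ is diagonalized by a diagonal scaling and a Fourier transform. Applying $Y$ or $Y^*$ therefore amounts to FFTs and $nd$ independent scalar convection--diffusion solves. Algorithm~\ref{alg:linear} defines the preconditioner $\mathcal{P}$.

\begin{algorithm}[t]
\begin{algorithmic}
\Function{$\mathcal{P}^{-1}$}{$r_1,r_2$}
\State $y\gets0$
\For{$k\in\{1,\dots,k_0\}$}
\State $y\gets y+2^{-1/2}\diag(Y,Y^*)\,W^*(r_1-F_hy)$
\EndFor
\State $q\gets\widehat S^{-1}(B_hy-r_2)$, with $\omega$ from \eqref{eq:omega}
\State \Return $(y,q)$
\EndFunction
\end{algorithmic}
\caption{Linear parallel-in-time preconditioner for Oseen control}
\label{alg:linear}
\end{algorithm}

\begin{lemma}\label{lem:velocity}
In Algorithm~\ref{alg:linear}, the output satisfies $\|r_1-F_hy\|\le0.9^{k_0}\|r_1\|$.
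\end{lemma}

\begin{proof}
Let $v=Yf$. Since $\Re(E_\alpha v,v)\ge\frac{1-\alpha}2(\|v_1\|^2+\|v_n\|^2)$, we have
\[
\frac1{4\tau}\|v_n\|^2\le\|f\|\|v\|-\kappa\|v\|^2\le\frac1{4\kappa}\|f\|^2.
\]
Thus $\|f-(\mathcal{L}+\kappa)Yf\|=\alpha\tau^{-1}\|v_n\|\le\frac14\|f\|$. The same argument applies to $\mathcal{L}^*$ and $Y^*$. It follows that
\[
2^{-1/2}W^*F_h\diag(Y,Y^*)=\tfrac12(I+\mathcal{S})(I-\mathcal{E}),\qquad
\mathcal{S}=\begin{pmatrix}0&-\mathcal{C}^*\\ \mathcal{C}&0\end{pmatrix},
\]
where $\|\mathcal{E}\|\le\frac14$ and $\mathcal{C}=(\kappa-\mathcal{L})(\kappa+\mathcal{L})^{-1}$. Since $\Re\mathcal{L}\ge0$, we have $\|\mathcal{C}\|\le1$ and hence $\|I\pm\mathcal{S}\|\le\sqrt2$. Each step multiplies $W^*(r_1-F_hy)$ by $\frac12(I-\mathcal{S})+\frac12(I+\mathcal{S})\mathcal{E}$, whose norm is at most $5/(4\sqrt2)<0.9$.
\end{proof}

We equip $V_h\times Q_h$ with the norm $\|(v_h,p_h)\|_*^2=\|F_hv_h\|^2+\|\nabla p_h\|^2$. Its evaluation requires only mass solves and matrix--vector products.

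\begin{theorem}\label{thm:main}
Let $\Omega$ be smooth, let the wind be steady, and let the assumptions of Section~\ref{sec:problem} hold with $h\le c_*\nu$. There are $k_0\in\mathbb{N}$, $C$, and $\varrho<1$, depending only on $\Omega$, {\rm(A1)--(A3)}, $b$, and $\beta_0$, with the following property. The GMRES iterates for $\mathcal{P}^{-1}\mathcal{A}x=\mathcal{P}^{-1}r$ in the norm $\|\cdot\|_*$ satisfy
\[
\|x-x_k\|_*\le C\varrho^k\|x-x_0\|_*.
\]
In particular, $k_0$, $C$, and $\varrho$ are independent of $\nu$, $h$, $\tau$, $T$, and $\beta\le\beta_0$.
\end{theorem}

\begin{proof}
If $y$ were equal to $F_h^{-1}r_1$, the preconditioned operator would be
\[
\mathcal{X}_0=\begin{pmatrix}I&F_h^{-1}P_h\nabla\\0&\T_h\end{pmatrix}.
\]
Its off-diagonal block has norm at most one. By Theorem~\ref{thm:slit}, $\mathcal{X}_0$ satisfies the hypotheses of Lemma~\ref{lem:gmres} with a constant $C_0\lesssim1$.

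For $x=(v_h,p_h)$, let $r_1=F_hv_h+P_h\nabla p_h$ and $e=y-F_h^{-1}r_1$. Then
\[
(\mathcal{P}^{-1}\mathcal{A}-\mathcal{X}_0)x=(e,\widehat S^{-1}B_he).
\]
By Lemmas~\ref{lem:disc} and~\ref{lem:velocity}, the norm of this vector is $\lesssim\|F_he\|\lesssim0.9^{k_0}\|x\|_*$. Choose $k_0$ so that $\|\mathcal{P}^{-1}\mathcal{A}-\mathcal{X}_0\|_*\le1/(2C_0)$. Then Lemma~\ref{lem:gmres} applies to $\mathcal{P}^{-1}\mathcal{A}$ with the constant $2C_0$.
\end{proof}

An error reduction by $\varepsilon$ thus costs $O(\log(1/\varepsilon))$ rounds of $O(n_t)$ independent scalar solves, together with FFTs and vector operations. The theorem applies to the original initial and terminal conditions, and leaves no outlying eigenvalues unaccounted for. It includes Stokes control as the case $w=0$.

\section{Preconditioning the subsystems}
\label{sec:sub}

We turn to the subsystems $G_j$ of \cite{HP}. In this section $n=1$ and $D=z$, with $\Re z\ge0$.

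\subsection{The exact range of the unmodified approximation}

Let $w\in C^\infty(\overline\Omega)^d$, with flow $\varphi_t$. A covector $\xi$ at $x$ is transported to $\xi(t)=\nabla\varphi_t(x)^{-T}\xi$ at $\varphi_t(x)$, so that $\xi'=-(\nabla w)^T\xi$. Define
\[
\Lambda_w=\lim_{t\to\infty}\frac1t\log\max_{x\in\overline\Omega}|\nabla\varphi_t(x)^{-1}|,\qquad\Lambda=\max\{\Lambda_w,\Lambda_{-w}\}.
\]
We have $0\le\Lambda\le\sigma$. For a symmetric matrix field $G$, let $G[\xi]=\xi\cdot G\xi$, and let $\dot G$ be the derivative of this form along the transport:
\[
\dot G=w\cdot\nabla G-(\nabla w)G-G(\nabla w)^T.
\]
Our first lemma adapts the usual Lyapunov metric \cite{KH} to a Neumann boundary condition.

\begin{lemma}\label{lem:metric}
For every $\ell>\Lambda$, there is a smooth positive definite matrix field $G$ on $\overline\Omega$ such that $|\dot G[\xi]|\le2\ell G[\xi]$ for all $\xi$, and $G\nn$ is parallel to $\nn$ on $\partial\Omega$.
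\end{lemma}

\begin{proof}
Fix $\Lambda<\ell_0<\ell_1<\ell_2<\ell$, and set
\[
G_0[\xi]=\int_{-t_0}^{t_0}e^{-2\ell_0|t|}|\xi(t)|^2\,\mathrm{d}t.
\]
Integration by parts bounds $|\dot G_0|$ by $2\ell_0G_0$ plus endpoint terms. These tend to zero uniformly as $t_0\to\infty$, while $G_0$ increases. Thus $|\dot G_0|\le2\ell_1G_0$ for large $t_0$, in the sense of quadratic forms.

Let $r$ be the distance to $\partial\Omega$, and extend $\nn$ by $-\nabla r$ near the boundary. Define
\[
G'[\xi]=\min_cG_0[\xi-c\nn],\qquad G''[\xi]=(\xi\cdot\nn)^2G_0[\nn].
\]
On $\partial\Omega$, the transport preserves the normal line. The quotient form therefore satisfies $|\dot G'|\le2\ell_1G'$ there. The form $\dot G''$ vanishes on tangential covectors and agrees with $\dot G_0$ on normal ones, so $|\dot G''|\le2\ell_1G''+C(G'G'')^{1/2}$ on $\partial\Omega$. For small $\eta>0$, the positive definite form $G_1=G'+\eta^2G''$ then satisfies $|\dot G_1|\le2\ell_2G_1$ in a neighbourhood of the boundary. Moreover, $G_1\nn$ is parallel to $\nn$.

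Set $G=\theta(r)G_1+(1-\theta(r))G_0$, where the cutoff $\theta$ equals one near $r=0$ and is supported in that neighbourhood. A logarithmic cutoff makes $\sup|r\theta'(r)|$ arbitrarily small. Since $|w\cdot\nabla r|\le Cr$, the additional term in $\dot G$ can be made smaller than $2(\ell-\ell_2)G$.
\end{proof}

For the converse, we show that an $H^1$ bound for the inviscid resolvent at a single point already limits the stretching rate.

\begin{lemma}\label{lem:inviscid}
Let $\zeta\in\mathbb{C}$ with $\rho=\Re\zeta>0$. Suppose that for every smooth $f$, the equation $\zeta\psi+w\cdot\nabla\psi=f$ has a solution $\psi\in H^1$ with $\|\nabla\psi\|\le C_1\|\nabla f\|$. Then $\Lambda_w<\rho$.
\end{lemma}

\begin{proof}
The solution is necessarily $\psi=\int_0^\infty e^{-\zeta t}f\circ\varphi_{-t}\,\mathrm{d}t$. Extend $w$ smoothly to $\mathbb{R}^d$ with compact support. Call a pair $(x,\xi)\in\overline\Omega\times\mathbb{R}^d$ \emph{admissible} if $t\mapsto\varphi_t(x)$ is injective and $\xi\cdot w(x)=0$. Admissibility is preserved by the transport.

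\emph{Step 1: admissible pairs satisfy}
\begin{equation}
\int_0^\infty e^{-2\rho t}|\xi(t)|^2\,\mathrm{d}t\le C_2|\xi|^2.
\label{eq:datko}
\end{equation}
Fix $t_1>0$ and $t_2>t_1+1$. For a small $(d-1)$-dimensional disc $\Sigma$ through $x$, orthogonal to $w(x)$, the map $(s,y)\mapsto\varphi_s(y)$ embeds $[-t_2,t_2]\times\Sigma$. Inside $\Omega$, the volume element in these coordinates has the form $\mathrm{d}s\,\mathrm{d}m(y)$. Choose $\theta\in C_c^\infty(\Sigma\cap\Omega)$ with $\int|\theta|^2\,\mathrm{d}m=1$. Fix a smooth function $\eta$ that is zero for $s\le-1$ and one for $s\ge0$. The phase $\Theta(\varphi_s(y))=\xi\cdot y$ satisfies $\nabla\Theta(\varphi_s(x))=\xi(s)$. Define
\[
f_k=k^{-1}e^{-\zeta s}\eta'(s)\theta(y)e^{\mathrm{i}k\Theta},
\]
extended by zero, and write the corresponding solution in the tube as $\psi_k=k^{-1}b_ke^{\mathrm{i}k\Theta}$.

On the part $\mathcal{U}$ of the tube with $0<s<t_1$, the integral over $0\le t\le t_2$ contributes exactly $e^{-\zeta s}\theta$ to $b_k$. The remaining integral contributes at most $Ce^{-\rho t_2}$ in $L^2$, with $C$ depending only on $\rho$ and $\eta$. Let $b_\infty$ be a weak subsequential limit of $b_k$ in $L^2(\mathcal{U})$. Then
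\[
e^{-\mathrm{i}k\Theta}\nabla\psi_k=\mathrm{i}b_k\nabla\Theta+k^{-1}\nabla b_k\longrightarrow\mathrm{i}b_\infty\nabla\Theta
\]
in distributions. The hypothesis and lower semicontinuity give
\[
\|e^{-\zeta s}\theta\nabla\Theta\|_{L^2(\mathcal{U})}\le C_1\|e^{-\zeta s}\eta'\theta\nabla\Theta\|+Ce^{-\rho t_2}\sup_{\mathcal{U}}|\nabla\Theta|.
\]
We first shrink $\Sigma$ to $x$, then let $t_2\to\infty$, and finally let $t_1\to\infty$. This proves \eqref{eq:datko}.

By Fatou's lemma, \eqref{eq:datko} also holds on the closure of the admissible pairs, which is invariant. For a pair in this closure, $I(t)=\int_t^\infty e^{-2\rho s}|\xi(s)|^2\,\mathrm{d}s$ satisfies $I\le-C_2I'$. Hence $I$ decays exponentially. If $\lim_{t\to\infty}t^{-1}\log|\xi(t)|$ exists, it is therefore strictly less than $\rho$.

\emph{Step 2: the closure contains a pair with growth rate $\Lambda_w$.} We may assume $\Lambda_w>0$. The transport induces a flow on the compact space $\overline\Omega\times\mathbb{S}^{d-1}$, and $\log|\xi(t)|$ is the time integral of a continuous function along it. The maximal asymptotic average of such a function is attained by an ergodic invariant measure, see e.g., \cite{Je}. By the Birkhoff and Poincar\'e theorems, there is a recurrent pair $(x,\xi)$ with $t^{-1}\log|\xi(t)|\to\Lambda_w$. Since $\xi(t)\cdot w(\varphi_t(x))$ is constant and $|\xi(t)|\to\infty$, recurrence gives $\xi\cdot w(x)=0$. If the orbit of $x$ is injective, the pair is admissible.

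Otherwise, $\varphi_{t_0}(x)=x$ for some $t_0>0$. The matrix $\nabla\varphi_{t_0}(x)$ has determinant one and an eigenvalue of modulus less than one. Its unstable subspace $E^u$ is therefore nontrivial. Consider the strong unstable manifold tangent to $E^u$ \cite{KH}. It contains points $y\in\overline\Omega\setminus\{x\}$ arbitrarily close to $x$. Indeed, if $x\in\partial\Omega$, it either crosses the boundary transversally, or it is the unstable manifold of the restricted map on $\partial\Omega$. Such points have injective orbits: a closed orbit through $y$ would contain $x$, which would force $\varphi_{t_0}(y)=y$.

It remains to show that $\xi\cdot w(y)/|w(y)|\to0$ as $y\to x$, for then the projections of $\xi$ onto $w(y)^\perp$ give admissible pairs converging to $(x,\xi)$. This is clear if $w(x)\ne0$. If $w(x)=0$, then $w(y)$ is tangent to the unstable manifold, so its direction accumulates on $E^u$. For $e\in E^u$, we have $\xi(t)\cdot e=\xi\cdot\nabla\varphi_{-t}(x)e\to0$, and recurrence gives $\xi\cdot e=0$. This completes Step 2, and the lemma follows from Step 1.
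\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\Omega$ and $w$ be smooth, and let the assumptions of Section~\ref{sec:problem} hold with any fixed $c_0$. Fix $z$, $\kappa$, and $\hk$, and set $\rho=((\Re z)^2+\hk^2)^{1/2}$.
\begin{enumerate}
\item[(a)] If $\rho>\Lambda$, then $\|\T_h\|+\|\T_h^{-1}\|$ is bounded independently of $\nu$ and $h$. If $\hk>\Lambda$, the bound is also independent of $z$.
\item[(b)] If $\rho\le\Lambda$, then $\|\T_h^{-1}\|\to\infty$ whenever $\nu\to0$ with $h\le c_0\nu$.
\end{enumerate}
In particular, for $\omega=1$, the preconditioned Schur complements of the subsystems $G_j$ and their inverses are bounded uniformly in $\nu$, $h$, $\tau$, $T$, and $j$ if and only if
\[
\beta\Lambda^2<1.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:structure}, it suffices to study $\Gamma_h$. By duality, $\Gamma_h$ is the best constant in $\|\nabla\psi_h\|\le\Gamma_h\|\nabla f\|$, where $f,\psi_h\in Q_h$ and
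\begin{equation}
\ha(\chi,\psi_h)=(\chi,f)\qquad\text{for all }\chi\in Q_h.
\label{eq:dual}
\end{equation}
Constants in this proof may also depend on $w$ and on the choices of $\vartheta$ and $\ell$ below.

(a) Choose $\vartheta<\pi/2$ and $\ell$ such that
\[
\rho_\vartheta:=\Re z\cos\vartheta+\hk\sin\vartheta>\ell>\Lambda.
\]
If $\hk>\Lambda$, we can arrange $\hk\sin\vartheta>\ell$, independently of $z$. Let $\psi\in H^3$ solve the continuous version of \eqref{eq:dual},
\[
Z_{\hk}^*\psi-N\psi-\nu\Delta\psi=f,\qquad\partial_{\nn}\psi=0.
\]
Set $\Xi=\nabla\psi$, differentiate the equation, and test with $W_\vartheta^*G\Xi$, where $G$ is given by Lemma~\ref{lem:metric}. We take real parts.

The term containing $Z_{\hk}^*$ contributes $\rho_\vartheta(\Xi,G\Xi)$. The convection term contributes
\[
\tfrac12\big((W_\vartheta\diag(1,-1)\otimes\dot G)\Xi,\Xi\big).
\]
Since $W_\vartheta\diag(1,-1)$ is symmetric and orthogonal, its modulus is at most $\ell(\Xi,G\Xi)$.

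In the viscous term we integrate by parts. On the boundary, $G\Xi$ is tangential. For any tangential vector $e$, differentiating the Neumann condition gives $e\cdot\partial_{\nn}\Xi=-(e\cdot\nabla\nn)\cdot\Xi$. The boundary term is thus bounded by $C\nu\|\Xi\|_{L^2(\partial\Omega)}^2\le C\nu\|\Xi\|\|\Xi\|_{H^1}$. Since $\cos\vartheta>0$, we obtain
\[
(\rho_\vartheta-\ell)(\Xi,G\Xi)+c\nu\|\nabla\Xi\|^2\le C\nu\|\Xi\|^2+C\|\nabla f\|\|\Xi\|.
\]
For $\nu$ below some $\nu_0>0$, this gives $\|\nabla\psi\|+\sqrt\nu\|\psi\|_{H^2}\le C\|\nabla f\|$. Testing the Galerkin error equation with $\psi_h-\pi_h\psi$, as in the proof of Lemma~\ref{lem:disc}, gives
\[
\nu\|\nabla(\psi_h-\pi_h\psi)\|\le C(h^2+\nu h)\|\psi\|_{H^2}.
\]
Since $h\le c_0\nu$, we conclude that $\|\nabla\psi_h\|\le C\|\nabla f\|$. For $\nu\ge\nu_0$, the same bound follows from \eqref{eq:dual} with $\chi=\psi_h$ and Poincar\'e's inequality.

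(b) Suppose that $\Gamma_h$ stays bounded along a sequence with $\nu\to0$. For smooth mean-zero $f$, solve \eqref{eq:dual} with data $\pi_hf$. A weak $H^1$ limit satisfies $(Z_{\hk}^*-N)\psi=f$ and $\|\nabla\psi\|\le C\|\nabla f\|$. The mean-zero restriction can be dropped, since $Z_{\hk}$ is invertible. Multiplying the equation by $\diag(1,-1)$ turns its operator into
\[
\begin{pmatrix}\Re z&\hk\\ \hk&-\Re z\end{pmatrix}-\mathrm{i}\Im z-w\cdot\nabla.
\]
The symmetric matrix has eigenvalues $\pm\rho$. The hypothesis of Lemma~\ref{lem:inviscid} therefore holds for $w$ with $\zeta=\rho+\mathrm{i}\Im z$, and for $-w$ with $\zeta=\rho-\mathrm{i}\Im z$. Hence $\Lambda<\rho$, a contradiction.

The final assertion follows because the frequency $d_1=0$ is always present.
\end{proof}

For a circular wind $w(x)=f(|x|^2)x^\perp$ on a disc, $\nabla\varphi_t$ grows at most linearly. Thus $\Lambda=0$, and every $\beta$ is admissible, however large the strain. A planar wind with a stagnation point at which $\nabla w$ has eigenvalues $\pm\lambda$, $\lambda>0$, has $\Lambda\ge\lambda$. Uniform invertibility then fails for $\beta\ge\lambda^{-2}$, and the choice \eqref{eq:omega} restores it. Part (b) concerns the $H^1$ pressure norm; we do not claim a lower bound on iteration counts.

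\subsection{Domains with corners}
\label{sec:corner}

The inequality \eqref{eq:LLP} is not available at corners, cf.\ \cite{CP}. If the wind vanishes on the boundary, we can instead compare $\T_h$ with its Stokes counterpart.

Let $m=(|z|^2+\kappa^2)^{1/2}$ and $\varepsilon^2=\nu/m$, and define
\[
\|v\|_V^2=\|v\|^2+\varepsilon^2\|\nabla v\|^2,\qquad\|g\|_{X'}^2=\|g\|_{-1,h}^2+\varepsilon^2\|g\|^2.
\]
The dual of the latter norm on $Q_h$ is
\[
\|p\|_X^2=\min_{p=p_1+p_2}\big(\|\nabla p_1\|^2+\varepsilon^{-2}\|p_2\|^2\big).
\]
We have $\|B_hv\|_{X'}\le\|v\|_V$. We assume the uniform inf--sup condition
\begin{equation}
\|p\|_X\le C\sup_{0\ne v\in V_h}\frac{|(\nabla p,v)|}{\|v\|_V}\qquad\text{for all }p\in Q_h,\ \varepsilon>0.
\label{eq:infsup}
\end{equation}
This is the standard condition behind the Stokes preconditioner of \cite{CC}; for Taylor--Hood elements, see \cite{OPR,MSW}.

\begin{theorem}\label{thm:corner}
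Let $\Omega$ be a convex polytope, and let the remaining assumptions of Section~\ref{sec:problem} and \eqref{eq:infsup} hold. Suppose that $n=1$, $w=0$ on $\partial\Omega$, and $\hk\ge2\sigma$. There are $c,C>0$, depending only on $\Omega$, the finite element constants, $b$, and $\beta_0$, such that for $h\le c\nu$,
\[
\|\T_h\|_X+\sup_{s\ge0}\|(\T_h+s)^{-1}\|_X\le C.
\]
Thus GMRES for $\T_h$ converges in the norm $\|\cdot\|_X$ at a rate independent of $\nu$, $h$, $z$, and $\beta\le\beta_0$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:energy}, \ref{lem:accretive}, and~\ref{lem:disc} use only the $H^2$ regularity of the Laplacian, and so remain valid. Write $Z=Z_\kappa$, and let $a_0$ be the form $a$ without convection. The matrix $Z/m$ is unitary. With $U=I+Z/m$, we therefore have $|U|\le2$ and
\begin{equation}
\Re a_0(v,Uv)\ge m\|v\|_V^2,\qquad|a_0(v,y)|\le m\|v\|_V\|y\|_V.
\label{eq:sector}
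\end{equation}

\emph{Step 1: the Stokes problem.} Let $\T_0$ be the operator $\T_h$ for $w=0$ and $\omega=1$. For $p\in Q_h$, let $v_0$ be the corresponding discrete velocity, and set $g_0=B_hv_0$. By \eqref{eq:sector},
\[
m\|v_0\|_V^2\le\Re(p,Ug_0)\le2\|p\|_X\|g_0\|_{X'}.
\]
Hence $\|\T_0p\|_X\le m\|g_0\|_{X'}\le2\|p\|_X$. By \eqref{eq:infsup}, $\|p\|_X\lesssim m\|v_0\|_V$, so also $\|p\|_X\lesssim m\|g_0\|_{X'}$. Finally, $\Re((\T_0+s)p,Ug_0)\ge m\|g_0\|_{X'}^2$. Therefore
\begin{equation}
\|p\|_X\lesssim\|(\T_0+s)p\|_X\qquad\text{for }s\ge0.
\label{eq:stokes}
\end{equation}

\emph{Step 2: the effect of the wind.} With $v=F_h^{-1}P_h\nabla p$, we claim that
\begin{equation}
\|(\T_h-\T_0)p\|_X\lesssim\|v\|+\frac h\nu\|p\|_X.
\label{eq:pert}
\end{equation}
Set $f=Nv$. Let $y\in H^1_0$ solve $Zy-\nu\Delta y=f$, and let $y_h$ be its Galerkin approximation, so that $v_0=v+y_h$. For $k\in Q_h$, let $\chi=K_h^{-1}k$ and $\phi=K^{-1}k$. From \eqref{eq:dexact},
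\[
((\T_h-\T_0)p,k)=(Rv,\nabla\chi)+\big[(f-Zy,\nabla\phi)+\nu(\nabla\cdot y,k)\big]+\mathcal{R}(v),
\]
where
\begin{align*}
\mathcal{R}(v)={}&(f-Zy,\nabla(\chi-\phi))+(Z(y-y_h),\nabla\chi)\\
&-\nu(\nabla\cdot(y-y_h),k)-((I-\pi_h)\nabla\cdot v,N\chi).
\end{align*}

To estimate the bracket, define $\psi\in H^1_0$ by
\[
a_0(e,\psi)=(Ze,\nabla\phi)-\nu(\nabla\cdot e,k)=a_0(e,\nabla\phi)\qquad\text{for all }e\in H^1_0.
\]
Then $\|\psi\|_V\lesssim\|k\|_{X'}$, and the bracket equals $(f,\eta)$ with $\eta=\nabla\phi-\psi$. We have $a_0(e,\eta)=0$ for all $e\in H^1_0$. Taking $e=r^2\eta$, where $r$ is the distance to the boundary, gives $\|r\nabla\eta\|\le2\|\eta\|$. Since $|w|\le br$,
\[
|(f,\eta)|=|(v,N\eta)|\lesssim\|v\|\|k\|_{X'}.
\]

The remainder $\mathcal{R}$ is linear in $v\in V_h$. We show that
\begin{equation}
|\mathcal{R}(v)|\lesssim h\min\{\varepsilon^{-1}\|\nabla v\|,\ \|A_hv\|\}\,\|k\|_{X'}.
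\label{eq:rem}
\end{equation}
Its two middle terms are together at most $m\|y-y_h\|_V\|k\|_{X'}$. By \eqref{eq:sector} and C\'ea's lemma,
\[
m\|y\|_V+m\|y_h\|_V\lesssim\|f\|,\qquad\|y-y_h\|_V\lesssim h(\|\nabla y\|+\varepsilon\|\Delta y\|).
\]
Testing the equation for $y$ with $-U\Delta y$ bounds $m(\|\nabla y\|+\varepsilon\|\Delta y\|)$ by $C\varepsilon^{-1}\|f\|$, and by $C\|\nabla f\|$ for data $f\in H^1_0$. The first bound in \eqref{eq:rem} now follows from
\[
\|\nabla(\chi-\phi)\|+\|(I-\pi_h)N\chi\|\lesssim h\|k\|\le h\varepsilon^{-1}\|k\|_{X'}.
\]

For the second bound, the last term of $\mathcal{R}$ is controlled by \eqref{eq:cons}. In the other three terms, split $f=f_1+f_2$ with $f_1=N\tilde v\in H^1_0$. By \eqref{eq:lift}, $\|\nabla f_1\|+h^{-1}\|f_2\|\lesssim\|A_hv\|$. By stability, $f_2$ contributes at most $C\|f_2\|\|k\|_{X'}$. For the data $f_1$, the middle terms are at most $Ch\|\nabla f_1\|\|k\|_{X'}$. So is the first term, after integrating by parts and using $\|\chi-\phi\|\lesssim h\|\nabla\phi\|$. This proves \eqref{eq:rem}.

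Now take the optimal splitting $p=p_1+p_2$, with corresponding velocities $v_1$ and $v_2$. Lemma~\ref{lem:disc} gives $\nu\|A_hv_1\|\lesssim\|\nabla p_1\|$, and \eqref{eq:coer} gives $\nu\|\nabla v_2\|\le\|p_2\|$. Hence $|\mathcal{R}(v)|\lesssim(h/\nu)\|p\|_X\|k\|_{X'}$, which proves \eqref{eq:pert}.

\emph{Step 3: conclusion.} Let $g=B_hv$ and $q=(\T_h+s)p$. Since $\varepsilon^2\le\nu/\kappa$, the first inequality in \eqref{eq:pg} gives $\|v\|_V^2\lesssim\|p\|_X\|g\|_{X'}$. In particular, $\|v\|_V\lesssim\|p\|_X$, so $\T_h$ is bounded by Step 1 and \eqref{eq:pert}. Lemma~\ref{lem:accretive}, used as in \eqref{eq:qg}, gives $\|g\|_{X'}\lesssim\|q\|_X$. Combining this with \eqref{eq:stokes} and \eqref{eq:pert}, we obtain
\[
\|p\|_X\lesssim\|q\|_X+\|p\|_X^{1/2}\|q\|_X^{1/2}+\frac h\nu\|p\|_X.
\]
For small $h/\nu$, this implies $\|p\|_X\lesssim\|q\|_X$. Lemma~\ref{lem:gmres} gives the statement on GMRES.
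\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For enclosed Oseen control on smooth domains, with bounded mesh P\'eclet number, the quality of the block commutator approximation is determined by one convection--diffusion problem on the pressure space. For smooth steady winds, this leads to the exact criterion $\beta\Lambda^2<1$ for the approximation of \cite{HP} in the $H^1$ pressure norm. Rescaling two mass matrices removes that restriction. For steady winds and small mesh P\'eclet number, it yields a linear parallel-in-time preconditioner, built from scalar solves, whose GMRES rate is independent of the viscosity, the discretization, the time horizon, and $\beta\le\beta_0$.

Our analysis has several limits. The constants depend on $b$ and $\beta_0$, and we have neither optimized them nor tested the method numerically. The scalar solves are assumed exact, so the design of multigrid methods for them at small viscosity is a separate matter. On domains with corners, we treat only the frequency subsystems, and only winds that vanish on the boundary. Natural next problems are stabilized discretizations on coarser meshes, inflow and outflow boundaries, and the additional terms in Newton linearizations of Navier--Stokes control.

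\end{document}
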